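# Confidence Intervals Shorter Than the Identified Set of a Selected Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the welfare of a data-selected policy is partially identified, existing confidence intervals are built to contain that policy's identified set. We ask whether they need to be so long. Under conditional coverage they do. Under unconditional coverage they need not, because the unidentified part of welfare is fixed before the noise that decides the selection is drawn. For a fixed menu of policies, a nontrivial first-order saving is possible exactly when the rescaled joint identified set of the contenders supports no copula. With $K$ tied policies and a budget on confounding, the shortest valid interval is a fraction $\exp\{-\Theta((\log K)^{1/3})\}$ of the identified set. When a policy is selected at each of $M$ sites, we construct a finite-sample valid interval that converges to the identified set of the *average* policy. This limit and the rate $(\log M)^{-1/2}$ are both optimal.

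## 1 Introduction

A policymaker who picks a policy by looking at data usually wants to know how well her pick will perform. She faces two obstacles. The estimate that won the comparison is biased by having won it (Andrews, Kitagawa and McCloskey, 2024). And when treatment is endogenous, the welfare $W(d)$ of a policy $d$ is known only to lie in an identified set $[L(d),U(d)]$, however large the sample (Manski, 1990). Han and McCloskey (2024), HM henceforth, treat the two problems together. They give conditional, projection and hybrid confidence intervals (CIs) for the welfare of the selected policy $\hat d$. Each is designed to contain all of $[L(\hat d),U(\hat d)]$.

This paper asks whether a CI for $W(\hat d)$ has to be that long. For a policy fixed in advance, it essentially does: covering the parameter rather than the set saves only a term of order $n^{-1/2}$ (Imbens and Manski, 2004; Stoye, 2009). Nothing more is available after selection if coverage must hold conditionally on $\hat d$. If only unconditional coverage is required, however, the CI can be an arbitrarily small fraction of the identified set.

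The reason is timing. Suppose that different policies reach their worst cases under different data-generating processes (DGPs), and that sampling noise helps decide which policy is selected. Then no single DGP reliably puts the selected policy at its worst case. The noise that causes the winner's curse also protects against confounding. The amount of protection depends on the *joint* identified set of all policies, of which existing CIs use only the coordinate projections.

To our knowledge this effect has not been used for inference, but it has several relatives. Deliberate randomization hedges against ambiguity (Raiffa, 1961; Manski, 2007), and conditioning on its outcome can undo the hedge (Seidenfeld and Wasserman, 1993). Here the randomization is accidental and its probabilities are unknown. Armstrong, Kolesár and Plagborg-Møller (2022) shorten CIs by averaging coverage over many point-identified parameters, whereas we cover one partially identified parameter. Zrnic and Fithian (2024) and Shi and Barber (2026) use *large* gaps between the winner and its rivals to reduce the allowance for sampling error. We use *small* gaps to reduce the allowance for confounding. Our geometric criterion extends the relative width measures of Gardner (1988). Our proofs borrow sparse mixtures from the detection literature (Donoho and Jin, 2004) and deconvolution kernels from Stefanski and Carroll (1990). They also use the two-prior method for nonsmooth functionals of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

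Section 2 presents a targeting problem in which the optimal CI can be half as long as the identified set. Section 3 explains the mechanism through two closed-form CIs. Section 4 gives the general framework and defines an index $\gamma\ge1$ of the joint identified set, which Section 5 computes in examples.

Section 6 contains the main results. For a fixed menu, the optimal length at level $1-\alpha$, relative to the identified set, is $1-\gamma\alpha+o(\alpha)$. It is below the trivial value $1-\alpha$ if and only if $\gamma>1$. For a large menu it can tend to zero, and we find the order of the exponent. With many sites we find the optimal limiting interval and the optimal rate. The first result uses asymptotic assumptions like HM's. The others are finite-sample results for Gaussian estimates with known covariance. Appendix A contains the proofs.

## 2 Motivating Example: Targeting a Program Across Sites

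A policymaker decides whether to run a program at each of $M$ sites. The effect at site $i$ is $\tau_i=p_i+b_i$. Here $p_i$ is an observational contrast and $b_i$ is a confounding bias, about which she knows only that $|b_i|\le\rho$. She observes independent estimates $\hat p_i\sim N(p_i,\sigma^2)$ and treats the sites with $\hat p_i>0$. To see whether targeting was worthwhile, she compares it with a fair lottery, in the spirit of Imai and Li (2023). Her gain is

$$\bar W=\frac1{2M}\sum_{i=1}^M\operatorname{sign}(\hat p_i)(p_i+b_i).$$

Whichever sites are selected, the identified set for the gain has length $\rho$. Its lower endpoint is reached when $b_i=-\rho\operatorname{sign}(\hat p_i)$ at every site. But $b_i$ cannot depend on the estimation error in $\hat p_i$. We show that as $M\to\infty$, the fraction of the identified set that a CI must keep is

$$\frac1M\sum_{i=1}^M\bigl|2\Phi(p_i/\sigma)-1\bigr|. \tag{2.1}$$

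Suppose that the $p_i$ are distributed as $N(0,\omega^2)$, so that the estimates have reliability $\mathcal R=\omega^2/(\omega^2+\sigma^2)$. Then (2.1) tends to $\mathbb E[\operatorname{sign}(p_i)\operatorname{sign}(\hat p_i)]=(2/\pi)\arcsin\sqrt{\mathcal R}$. The table reports the resulting fractions.

| Reliability $\mathcal R$ | 0 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Identified set | 1 | 1 | 1 | 1 |
| Closed-form CI, $M=1000$ | 0.49 | 0.65 | 0.81 | 0.97 |
| Closed-form CI, $M\to\infty$ | 0 | 0.42 | 0.64 | 0.83 |
| Optimal CI, $M\to\infty$ | 0 | 0.33 | 0.50 | 0.67 |

*The entries evaluate formulas and are not simulations. The middle rows give the factor $\hat h$ in (3.3), with $\hat\eta$ at its mean, $\alpha=0.05$ and $\beta=0.005$. They equal relative lengths when $\sigma/\rho$ is negligible.*

## 3 Why Selection Can Shorten an Interval: An Illustration

Write $I(d)=[L(d),U(d)]$ and let $|\cdot|$ denote Lebesgue measure. The *relative length* of a confidence set $C$ is

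$$R(C)=\mathbb E\bigl[\,|C|\,/\,|I(\hat d)|\,\bigr].$$

### 3.1 Why Must Existing Intervals Be Long?

Suppose that under every DGP, $C$ covers $W(d)$ with probability at least $1-\alpha$ given $\hat d=d$. Each $x\in I(d)$ is the value of $W(d)$ under some DGP with the same distribution of the data. Hence $\mathbb P(x\in C\mid\hat d=d)\ge1-\alpha$. Integrating over $x$, as in Pratt (1961), gives

$$R(C)\ge1-\alpha. \tag{3.1}$$

The same bound plainly holds if $C$ contains $I(\hat d)$ with probability at least $1-\alpha$. The saving of $\alpha$ is trivial, since it can be obtained by reporting the empty set at random.

The argument fails for unconditional coverage of $W(\hat d)$. One would need a single family of DGPs that moves every policy through its identified set at once, and there may be none.

### 3.2 One Selection: Narrow Wins

Let $\hat p\sim N(p,\sigma^2I_K)$ with $K\ge2$, and let $W(d)=p_d+b_d$, where

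$$\sum_{d=1}^K|b_d|^q\le\rho^q \tag{3.2}$$

for known $q\ge1$ and $\rho>0$. Any one policy may be badly confounded, but not all of them. Each identified set is $p_d\pm\rho$, so the maximin rule selects $\hat d=\arg\max_d\hat p_d$. Let $G=(\hat p_{\hat d}-\max_{d\ne\hat d}\hat p_d)/\sigma$ be the margin of victory.

Given the other estimates, the event $\{\hat d=d,\ G\le\epsilon\}$ confines $\hat p_d/\sigma$ to an interval of length $\epsilon$. Its probability is therefore at most $\epsilon/\sqrt{2\pi}$, whatever $p$ is. Fix $\beta\in(0,\alpha)$, put $z=\Phi^{-1}(1-\beta/(2K))$, and consider

$$\hat p_{\hat d}\pm\left[\rho\min\left\{1,\left(\frac{G}{\sqrt{2\pi}\,(\alpha-\beta)}\right)^{1/q}\right\}+\sigma z\right].$$

The second term covers the sampling error except with probability $\beta$. The first fails to cover $b_{\hat d}$ only if $G<\sqrt{2\pi}(\alpha-\beta)|b_{\hat d}/\rho|^q$. That event has probability at most $(\alpha-\beta)\sum_d|b_d/\rho|^q\le\alpha-\beta$. The interval thus has unconditional coverage at least $1-\alpha$.

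The allowance for confounding vanishes with the margin. These are the very samples in which conditional CIs become extremely long (Kivaranovic and Leeb, 2021). A narrow win by *some* policy may be nearly certain, while a narrow win by one of the few badly confounded policies is always unlikely.

### 3.3 Many Selections: Averaging

Return to Section 2 and put $\mu_i=p_i/\sigma$. The bias term $M^{-1}\sum_i\operatorname{sign}(\hat p_i)b_i$ is an average of independent bounded variables. Its mean is at most $\rho$ times (2.1) in absolute value.

By an inequality of Pólya (1949), $|2\Phi(\mu)-1|\le(1-e^{-2\mu^2/\pi})^{1/2}=g(e^{-\mu^2/4})$, where $g(x)=(1-x^{8/\pi})^{1/2}$ is concave and decreasing on $[0,1]$. Jensen's inequality then bounds (2.1) by $g(\eta)$, where $\eta=M^{-1}\sum_ie^{-\mu_i^2/4}$. This quantity has the bounded unbiased estimator $\hat\eta=\sqrt2M^{-1}\sum_i\exp\{-\hat p_i^2/(2\sigma^2)\}$.

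By Hoeffding's inequality, $\hat\eta-t>\eta$ has probability at most $e^{-Mt^2}$. Likewise, the bias term is farther than $\sqrt2t\rho$ from its mean with probability at most $2e^{-Mt^2}$. Choose $t$ so that $3e^{-Mt^2}=\alpha-\beta$, and bound the sampling error by the Cauchy–Schwarz inequality. It follows that

$$\frac1{2M}\sum_i|\hat p_i|\pm\frac12\Bigl[\rho\hat h+\sigma\sqrt{\chi^2_{M,1-\beta}/M}\Bigr],\qquad\hat h=\min\{1,\ g(\hat\eta-t)+\sqrt2t\}, \tag{3.3}$$

covers $\bar W$ with probability at least $1-\alpha$. The argument of $g$ is truncated to $[0,1]$.

## 4 General Inference Framework

The menu is $\mathcal D=\{1,\dots,K\}$. The data have distribution $\mathbb P\in\mathcal P$, which determines a reduced-form parameter $p=p(\mathbb P)\in\mathbb R^m$. The joint identified set for $(W(1),\dots,W(K))$ is $\mathcal W(p)$, and its $d$th projection is $[L(d;p),U(d;p)]$. A DGP is a pair $(\mathbb P,w)$ with $w\in\mathcal W(p(\mathbb P))$. Confidence sets may use independent randomization and are assumed jointly measurable.

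**Definition 4.1 (Validity).** A confidence set $C$ is *valid* if $\mathbb P(w_{\hat d}\in C)\ge1-\alpha$ for every DGP, where $\alpha\in(0,1)$. A sequence $C_n$ is *asymptotically valid* if $\liminf_n\inf_{(\mathbb P,w)}\mathbb P(w_{\hat d}\in C_n)\ge1-\alpha$.

This requirement suits a planner who evaluates the whole procedure of selecting and reporting. A planner who wants to guard, after seeing the data, against every DGP still compatible with them should continue to cover the set (Henry and Onatski, 2012).

**Assumption 4.1.** The sets $\mathcal W(p)$, $p\in\mathbb R^m$, are nonempty, compact and convex, with uniformly bounded diameters. There is a known $\Lambda$ such that for all $p,p'$ and $w\in\mathcal W(p)$, some $w'\in\mathcal W(p')$ satisfies $\|w-w'\|_\infty\le\Lambda\|p-p'\|$.

Linear programming bounds have $\mathcal W(p)=\{Ax:Bx=p,\ x\text{ in a simplex}\}$. This map is Lipschitz on its domain (Walkup and Wets, 1969), and it extends to $\mathbb R^m$ by projecting $p$ onto that domain.

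**Assumption 4.2.** $\hat d=r(\hat p)$, where each set $r^{-1}(d)$ is a finite union of sets defined by finitely many weak or strict linear inequalities.

This is HM's weak polyhedral selection. It includes their maximin, Hurwicz and minimax regret rules with ties broken by index.

Fix $p_0$ with $L_d\equiv L(d;p_0)<U(d;p_0)\equiv U_d$ for all $d$. Near the origin, $r^{-1}(d)-p_0$ coincides with a cone $S_d$. The set of *contenders* $\mathcal D_0$ consists of the $d$ for which $S_d$ has nonempty interior. Rescale their joint identified set to

$$\mathcal V=\left\{\left(\frac{w_d-L_d}{U_d-L_d}\right)_{d\in\mathcal D_0}:w\in\mathcal W(p_0)\right\}\subseteq[0,1]^{\mathcal D_0}.$$

**Definition 4.2 (Covering index).** The index $\gamma$ is the least total mass of a measure on $\mathcal V$ each of whose one-dimensional marginals dominates Lebesgue measure on $[0,1]$.

Informally, $\gamma$ counts the families of DGPs needed to move every contender through its identified set.

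**Proposition 4.1.** *The least mass is attained and $1\le\gamma\le|\mathcal D_0|$. We have $\gamma=1$ if and only if $\mathcal V$ supports a copula, that is, a probability measure with uniform marginals. Moreover,*

$$\gamma=\sup\Bigl\{\sum_{d\in\mathcal D_0}\int_0^1f_d\ :\ f_d\ge0\text{ continuous},\ \sum_{d\in\mathcal D_0}f_d(v_d)\le1\text{ for all }v\in\mathcal V\Bigr\}. \tag{4.1}$$

## 5 Examples

### 5.1 Manski Bounds and Confounding Budgets

**Proposition 5.1.**

1. *If $\mathcal W(p_0)$ contains both $(L_d)_d$ and $(U_d)_d$, then $\gamma=1$.*
2. *If there are at most two contenders, then $\gamma=1$.*
3. *Under the budget (3.2), with integer $q$ and $J$ contenders, $\gamma=\max\{1,J/(q+1)\}$.*

Part 1 covers rectangular joint identified sets, such as Manski's bounds on average counterfactual outcomes under mean independence. In Part 3, $\gamma$ exceeds one from three contenders onward for an $\ell_1$ budget, and from four onward for an $\ell_2$ budget.

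### 5.2 Gains over a Lottery (Example in Section 2)

At one site, the gains from not treating and from treating are $-\tau/2$ and $\tau/2$. If $\tau\in[\underline\tau(p),\bar\tau(p)]$, then

$$\mathcal W(p)=\{(-\tau/2,\ \tau/2):\underline\tau(p)\le\tau\le\bar\tau(p)\}. \tag{5.1}$$

The two policies reach their worst cases at opposite ends of this segment. The bounds may be, for example, the Manski or Balke–Pearl bounds used by HM. For the example of Section 2 we take $\underline\tau(p)=\bar p-\rho$ and $\bar\tau(p)=\bar p+\rho$, where $\rho\in(0,1]$ and $\bar p$ is $p$ truncated to $[-1,1]$. The truncation keeps welfare bounded and does not change the length of any identified set.

## 6 Confidence Interval Construction and Optimality

### 6.1 A Fixed Menu

**Assumption 6.1.** The eigenvalues of $\Sigma(\mathbb P)$, $\mathbb P\in\mathcal P$, lie in a compact subset of $(0,\infty)$. Uniformly over $\mathcal P$, the bounded Lipschitz distance between the law of $\sqrt n(\hat p-p(\mathbb P))$ and $N(0,\Sigma(\mathbb P))$ tends to zero. A positive semidefinite estimator $\hat\Sigma$ is uniformly consistent for $\Sigma(\mathbb P)$.

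Fix $\mathbb P_0\in\mathcal P$ with $p(\mathbb P_0)=p_0$. Let $R^*(\alpha)$ be the infimum, over asymptotically valid sequences, of $\limsup_nR(C_n)$ under $\mathbb P_0$.

**Theorem 6.1.** *Suppose Assumptions 4.1, 4.2 and 6.1 hold. Then:*

1. *$1-\gamma\alpha\le R^*(\alpha)\le1-\alpha$ for every $\alpha\in(0,1)$.*
2. *For every $\alpha\in(0,1)$, $R^*(\alpha)<1-\alpha$ if and only if $\mathcal V$ supports no copula.*
3. *$R^*(\alpha)=1-\gamma\alpha+o(\alpha)$ as $\alpha\downarrow0$.*

The leading term depends on the selection rule only through the set of contenders, and it does not depend on the covariance. When $\gamma=1$, covering the whole identified set is first-order optimal up to the trivial factor.

The sets used to prove the theorem are benchmarks: they are randomized, tailored to $\mathbb P_0$ and possibly disconnected. The next two constructions are nonrandomized intervals that need no such tailoring.

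### 6.2 A Large Menu

Consider the model of Section 3.2. Let $s=\lceil\exp\{(\log K)^{1/3}\}\rceil$ and $\epsilon=(\alpha-\beta)/\sqrt{2\log s}$. Define

$$C^G=\hat p_{\hat d}\pm\bigl[\rho\,s^{-1/q}\,1\{G\le\epsilon\}+\rho\,1\{G>\epsilon\}+\sigma z\bigr].$$

**Theorem 6.2.** *The interval $C^G$ is valid. There are $c_1,c_2>0$, depending only on $(q,\alpha,\beta)$, such that the following hold for all large $K$ and all $\sigma,\rho>0$.*

1. *If at least $\sqrt K$ policies satisfy $p_d\ge\max_jp_j-\sigma$, then $R(C^G)\le\exp\{-c_1(\log K)^{1/3}\}+\sigma z/\rho$.*
2. *If $p_1=\dots=p_K$, every valid confidence set has $R(C)\ge\exp\{-c_2(\log K)^{1/3}\}$.*

With $\sigma=n^{-1/2}$, the term $\sigma z/\rho$ vanishes as $n\to\infty$. The proof rests on the identity

$$\mathbb P(G>\epsilon)=\mathbb E\exp\{-\epsilon Z_{\hat d}-\epsilon^2/2\},\qquad Z_d=(\hat p_d-p_d)/\sigma. \tag{6.1}$$

Since $Z_{\hat d}$ is the winner's curse, a more severe curse means that the short interval is reported more often.

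### 6.3 Many Sites

We now replicate the selection problem across $M$ sites.

**Assumption 6.2.** The estimates $\hat p_i\sim N(p_i,\Sigma_i)$, $i=1,\dots,M$, are independent, with unknown $p_i\in\mathbb R^m$ and known $0\prec\Sigma_i\preceq I_m$. Site $i$ selects $\hat d_i=r_i(\hat p_i)$ by a known measurable rule. Its welfare vector $w_i$ is any element of $\mathcal W(p_i)$, and $\mathcal W(p)\subseteq[-1,1]^K$ for all $p$.

The target is $\bar W=M^{-1}\sum_iw_i(\hat d_i)$, and validity now means coverage of $\bar W$ for all $(p_i,w_i)_{i\le M}$. The identified set of the selected policies has endpoints $M^{-1}\sum_iL(\hat d_i;p_i)$ and $M^{-1}\sum_iU(\hat d_i;p_i)$.

Let $\delta_i(p)\in\mathbb R^K$ be the vector of selection probabilities at site $i$ when $p_i=p$. We call it the *average policy*. Its welfare bounds are

$$L_i^A(p)=\min_{w\in\mathcal W(p)}\delta_i(p)'w,\qquad U_i^A(p)=\max_{w\in\mathcal W(p)}\delta_i(p)'w.$$

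Write $\bar L^A=M^{-1}\sum_iL_i^A(p_i)$ and $\bar U^A=M^{-1}\sum_iU_i^A(p_i)$. We have $L_i^A(p)\ge\sum_d\delta_{i,d}(p)L(d;p)$. The inequality is strict unless one element of $\mathcal W(p)$ puts every policy that can be selected at its lower bound.

No individual $\delta_i(p_i)$ can be estimated consistently, but $\bar L^A$ and $\bar U^A$ can. Let $\mathcal F$ denote the Fourier transform. Fix a real, even Schwartz function $k$ on $\mathbb R^m$ with $\int k=1$ and with $\mathcal Fk$ supported in the unit ball. For $M\ge8$, put $T=\sqrt{(\log M)/2}$ and define $k_T^*$ by $\mathcal Fk_T^*(\omega)=\mathcal Fk(\omega/T)e^{\|\omega\|^2/2}$. Set

$$\hat L_i^A=\int k_T^*\bigl(\Sigma_i^{-1/2}\hat p_i-y\bigr)\,L_i^A\bigl(\Sigma_i^{1/2}y\bigr)\,dy,$$

and define $\hat U_i^A$ in the same way. Our interval is

$$C^A=\Bigl[\frac1M\sum_i\hat L_i^A-e_M,\ \ \frac1M\sum_i\hat U_i^A+e_M\Bigr],$$

where

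$$e_M=\frac{1+\Lambda}{T}\int\|y\|\,|k(y)|\,dy+\bigl(1+\|k_T^*\|_1\bigr)\sqrt{\frac{2\log(2/\alpha)}M}.$$

**Theorem 6.3.** *Suppose Assumptions 4.1 and 6.2 hold and $M\ge8$. Then:*

1. *$C^A$ is valid.*
2. *If $\alpha\ge1/M$, the endpoints of $C^A$ differ from $\bar L^A$ and $\bar U^A$ by at most $c(\log M)^{-1/2}$ in expected absolute value. The constant $c$ depends only on $(m,\Lambda,k)$.*
3. *Every valid confidence set satisfies $\mathbb E|C|\ge(1-\alpha)(\bar U^A-\bar L^A)-2/\sqrt M$ at every $(p_1,\dots,p_M)$.*

Up to the trivial factor $1-\alpha$, one interval is therefore asymptotically shortest at all parameter values at once. Under (5.1), site $i$ contributes the fraction $|2\mathbb P(\text{site }i\text{ is treated})-1|$ of its identified set, which gives (2.1). The interval also removes the winner's curse, since $\Sigma_i$ need not be small. For the point-identified version of that problem, see Zhang (2005).

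The saving does not come from spending the error probability, because Part 2 allows $\alpha=1/M$. For any prior over DGPs, the posterior probability that this interval misses $\bar W$ then has mean at most $1/M$.

The constants in $C^A$ are conservative, and a construction such as (3.3) will be preferable at moderate $M$. The rate, however, cannot be improved.

**Theorem 6.4.** *In the example of Section 2, specified as in Section 5.2, fix $\sigma\in(0,1]$. There is $c>0$ with the following property. For any sequence of valid lower confidence bounds $\hat L_M$ for $\bar W$,*

$$\liminf_{M\to\infty}\ \sup_{p_1,\dots,p_M}\mathbb P\bigl(\hat L_M\le\bar L^A-c(\log M)^{-1/2}\bigr)\ge1-\alpha.$$

## Appendix A: Technical Appendix

**Proof of Proposition 4.1:** For each $d\in\mathcal D_0$, convexity provides a segment in $\mathcal V$ along which $v_d$ runs from 0 to 1. The sum of the uniform distributions on these segments is feasible, so $\gamma\le|\mathcal D_0|$. Every feasible measure has mass at least one, with equality exactly when its marginals are uniform.

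Let $\Pi$ be the weakly compact convex set of probability measures on $\mathcal V$. Let $\mathcal H$ be the convex set of tuples of nonnegative continuous functions with $\sum_d\int f_d=1$. Sion's (1958) minimax theorem gives

$$\max_{\nu\in\Pi}\inf_{f\in\mathcal H}\int\sum_df_d(v_d)\,d\nu=\inf_{f\in\mathcal H}\max_{v\in\mathcal V}\sum_df_d(v_d).$$

The inner infimum on the left is at least $c$ exactly when every marginal of $\nu$ dominates $c$ times Lebesgue measure. The left side is therefore $1/\gamma$, and the least mass is attained. By homogeneity, the right side is the reciprocal of the supremum in (4.1). ∎

**Proof of Proposition 5.1:** In Part 1, $\mathcal V$ contains the main diagonal of the cube, which supports a copula.

In Part 2, the case of one contender is immediate. With two contenders and empty interior, $\mathcal V$ is a diagonal of the square. Otherwise we use Gardner's (1988) theorem: for any two directions, a planar convex body carries a probability measure whose projections in those directions are uniform on the corresponding projections of the body.

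For Part 3, use the coordinates $x_d=2v_d-1$, in which $\mathcal V$ is the unit $\ell_q$ ball of $\mathbb R^J$. Taking $f_d=|x_d|^q$ in (4.1) gives $\gamma\ge J/(q+1)$.

Conversely, let $(E_1,\dots,E_{q+1})$ be Dirichlet with all parameters $1/q$. Each $E_d$ is Beta$(1/q,1)$, so $E_d^{1/q}$ is uniform on $[0,1]$. Attaching independent random signs to these roots gives a law on the unit $\ell_q$ sphere of $\mathbb R^{q+1}$ with uniform marginals. If $J\le q+1$, its projection shows that $\gamma=1$. If $J>q+1$, put a copy with weight $1/\binom{J-1}q$ on each coordinate subspace of dimension $q+1$. The resulting measure is feasible and has mass $J/(q+1)$. ∎

**Proof of Theorem 6.1:** A cone $S_d$ with empty interior lies in finitely many hyperplanes. Hence $\mathbb P_0(\hat d\in\mathcal D_0)\to1$.

*Lower bound.* Asymptotic validity implies that, uniformly in $v\in\mathcal V$,

$$\mathbb P_0\bigl(\hat d\in\mathcal D_0,\ L_{\hat d}+v_{\hat d}(U_{\hat d}-L_{\hat d})\notin C_n\bigr)\le\alpha+o(1).$$

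Integrate against a measure attaining $\gamma$. Its marginals dominate Lebesgue measure, so

$$\gamma\alpha+o(1)\ge\mathbb E_0\Bigl[1\{\hat d\in\mathcal D_0\}\Bigl(1-\frac{|C_n\cap I(\hat d)|}{|I(\hat d)|}\Bigr)\Bigr]\ge1-o(1)-R(C_n).$$

*Construction.* Let $f$ be feasible in (4.1), and note that $f_d\le1$. Define $\tilde f_d(x)=f_d((x-L_d)/(U_d-L_d))$, with the argument truncated to $[0,1]$. Write $\Sigma_0=\Sigma(\mathbb P_0)$ and let $N_0$ be the law $N(0,\Sigma_0)$.

Choose balls of equal volume in the interiors of the cones $S_d$, $d\in\mathcal D_0$. Given $a\in(0,\alpha]$, scale them about the origin into balls $B_d\subset S_d$ of volume $a(2\pi)^{m/2}(\det\Sigma_0)^{1/2}$. Then $N_0(B_d)/a\to1$ as $a\downarrow0$. Put

$$X_n=\sqrt n(\hat p-p_0),\qquad\kappa_n=\min\{1,(\det\hat\Sigma/\det\Sigma_0)^{1/2}\},$$

$$\hat I=[L(\hat d;\hat p)-n^{-1/4},\ U(\hat d;\hat p)+n^{-1/4}].$$

With probability $1-(1-\alpha)/(1-a)$, let $C_n$ be empty. Otherwise draw an independent uniform variable $\xi$ and start from $\hat I$. If $\hat d\in\mathcal D_0$ and $X_n\in B_{\hat d}$, delete the points $x$ with $\kappa_n\tilde f_{\hat d}(x)>\xi$.

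*Validity.* Take any sequence of DGPs $(\mathbb P_n,w_n)$. By passing to a subsequence, assume that $\Sigma(\mathbb P_n)\to\Sigma$ and that $h_n=\sqrt n(p(\mathbb P_n)-p_0)$ either converges or has norm tending to infinity. By Assumptions 4.1 and 6.1, $w_{n,\hat d}\in\hat I$ with probability tending to one. Given that the empty set is not drawn, this point is deleted with probability at most

$$\sum_{d\in\mathcal D_0}\tilde f_d(w_{n,d})\,\mathbb E_n\bigl[\kappa_n1\{X_n\in B_d\}\bigr]. \tag{A.1}$$

If $\|h_n\|\to\infty$, then (A.1) tends to zero.

If $h_n$ converges, the distance from $w_n$ to $\mathcal W(p_0)$ tends to zero. Uniform continuity then gives $\sum_d\tilde f_d(w_{n,d})\le1+o(1)$. The limiting density of $X_n$ is at most $(2\pi)^{-m/2}(\det\Sigma)^{-1/2}$, so each expectation in (A.1) is at most $a+o(1)$.

In both cases coverage is at least $\frac{1-\alpha}{1-a}(1-a)-o(1)=1-\alpha-o(1)$.

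*Length.* Under $\mathbb P_0$ we have $\kappa_n\to1$ in probability. For large $n$, $X_n\in B_d$ implies $\hat d=d$. Bounded convergence gives

$$R(C_n)\to\frac{1-\alpha}{1-a}\Bigl(1-\sum_{d\in\mathcal D_0}N_0(B_d)\int_0^1f_d\Bigr).$$

Letting $a\downarrow0$ completes Part 1. If $\gamma>1$, choose $f$ with $\sum_d\int f_d>1$. The limit is then below $1-\alpha$ for small $a$, and Part 2 follows from Part 1 and Proposition 4.1. Finally, taking $a=\alpha$ gives $\liminf_{\alpha\downarrow0}(1-R^*(\alpha))/\alpha\ge\sum_d\int f_d$ for every feasible $f$. Together with (4.1) and the lower bound, this proves Part 3. ∎

**Proof of Theorem 6.2:** Given $Z_{-d}=(Z_j)_{j\ne d}$, there is a number $y$ such that, up to null sets, $\hat d=d$ exactly when $Z_d>y$. In that case $G=Z_d-y$.

*Validity.* Writing $y^+=\max\{y,0\}$, we have

$$\mathbb P(\hat d=d,\ G\le\epsilon\mid Z_{-d})\le\epsilon\,\phi(y^+)=\epsilon\,\mathbb E\bigl[Z_d^+1\{\hat d=d\}\mid Z_{-d}\bigr].$$

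By (3.2), the set $A=\{d:|b_d|>\rho s^{-1/q}\}$ has at most $s-1$ elements. Summing over $A$ and using the Gaussian maximal inequality gives

$$\mathbb P(\hat d\in A,\ G\le\epsilon)\le\epsilon\,\mathbb E\max\bigl(\{0\}\cup\{Z_d:d\in A\}\bigr)\le\epsilon\sqrt{2\log s}=\alpha-\beta.$$

Outside this event, $C^G$ can miss only if $\max_d|Z_d|>z$, which has probability at most $\beta$.

*Part 1.* We have $\int_{y+\epsilon}^\infty\phi(x)\,dx=\int_y^\infty e^{-\epsilon x-\epsilon^2/2}\phi(x)\,dx$. Taking expectations and summing over $d$ proves (6.1).

Let $Y$ be the largest $Z_d$ among the policies with $p_d\ge\max_jp_j-\sigma$. Then $Z_{\hat d}\ge Y-1$. Gaussian concentration gives $\mathbb Ee^{-\epsilon(Y-\mathbb EY)}\le e^{\epsilon^2/2}$. Since $Y$ is a maximum of at least $\sqrt K$ independent standard normals, $\mathbb EY-1\ge\frac12\sqrt{\log K}$ for large $K$. Therefore

$$R(C^G)\le s^{-1/q}+\exp\{-\tfrac12\epsilon\sqrt{\log K}\}+\sigma z/\rho.$$

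The claim follows because $\epsilon$ is of order $(\log K)^{-1/6}$.

*Part 2.* By translation, take the common value of the $p_d$ to be zero. Put $X=\hat p/\sigma$, $\bar\Phi=1-\Phi$ and $\lambda=\log(4/(1-\alpha))$. Define $a,x_0>0$ and $\theta$ by

$$s\bar\Phi(a)=\lambda,\qquad K\phi(x_0)=s\phi(a),\qquad\theta=x_0-a.$$

As $K\to\infty$, we have $a\sim\sqrt2(\log K)^{1/6}$, $s\phi(a)\sim\lambda a$ and $\theta\sim x_0\sim\sqrt{2\log K}$.

Place each policy in a random set $A$ independently with probability $s/K$. Let $\rho'=\rho(2s)^{-1/q}$ and fix $u\in[0,1]$. Set $(p_d,b_d)=(\sigma\theta,u\rho')$ for $d\in A$ and $(0,0)$ otherwise. This satisfies (3.2) whenever $A$ has at most $2s$ elements, an event whose probability tends to one. Let $Q$ be the joint law of $A$ and the data. It does not depend on $u$.

The number of $d\in A$ with $X_d>x_0$ is binomial with parameters $K$ and $\lambda/K$. It is positive with probability at least $1-e^{-\lambda}$. The expected number of $d\notin A$ with $X_d>x_0$ is at most $K\phi(x_0)/x_0=s\phi(a)/x_0\to0$. Hence $Q(\hat d\notin A)\le(1-\alpha)/4+o(1)$.

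On $\{\hat d\in A\}$, the target equals $\sigma\theta+u\rho'$. For large $K$, validity therefore gives $Q(\sigma\theta+u\rho'\in C)\ge(1-\alpha)/2$ for every $u$. Integrating over $u$, the variable

$$H=|C\cap[\sigma\theta,\ \sigma\theta+\rho']|/\rho'\in[0,1]$$

satisfies $\mathbb E_QH\ge(1-\alpha)/2$.

Under $Q$, the $X_d$ are independent with density $f=(1-s/K)\phi+(s/K)\phi(\cdot-\theta)$. The definition of $x_0$ gives $f(x)/\phi(x)\le1+e^{\theta(x-x_0)}$, and Jensen's inequality gives $\int\phi\log(f/\phi)\le0$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of this product law from $N(0,I_K)$. For standard normal $Z$,

$$\mathrm{KL}\le s\,\mathbb E\log\bigl(1+e^{\theta(Z-a)}\bigr)\le s\theta\,\mathbb E(Z-a)^++s\,\mathbb Ee^{-\theta|Z-a|}\le\frac{\lambda\theta}a+\frac{2s\phi(a)}{\theta-a}.$$

The last step uses $\mathbb E(Z-a)^+\le\bar\Phi(a)/a$ and $\phi(a+y)\le\phi(a)e^{a|y|}$. Thus $\mathrm{KL}=O((\log K)^{1/3})$.

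View $H$ as a randomized test, and let $\mathbb E_0$ denote expectation at $p=0$. The data-processing inequality gives $\mathrm{KL}\ge\mathbb E_QH\cdot\log(1/\mathbb E_0H)-\log2$. Consequently,

$$R(C)\ge\frac{\rho'}{2\rho}\,\mathbb E_0H\ge\frac12(2s)^{-1/q}\exp\Bigl\{-\frac{2(\mathrm{KL}+\log2)}{1-\alpha}\Bigr\}.$$

This is at least $\exp\{-c_2(\log K)^{1/3}\}$ for a suitable $c_2$. ∎

**Lemma A.1.** *Let $T\ge1$, and let $\psi$ be a Schwartz function on $\mathbb R^m$ with $\mathcal F\psi$ supported in $\{r_1\le\|\omega\|\le r_2\}$. Define $f_\pm$ by $\mathcal Ff_\pm(\omega)=\mathcal F\psi(\omega/T)e^{\pm\|\omega\|^2/2}$. Then, for a constant $c$ not depending on $T$,*

$$\|f_+\|_1\le cT^{3m}e^{r_2^2T^2/2},\qquad\|f_-\|_1\le cT^{3m}e^{-r_1^2T^2/2}.$$

**Proof:** The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|f\|_1\le c\,\|(1+\|y\|^2)^mf\|_2=c'\,\|(1-\Delta)^m\mathcal Ff\|_2.$$

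The derivatives of $\mathcal Ff_\pm$ of order at most $2m$ are bounded by a constant times $T^{2m}$ times the stated exponential. Their support has volume $O(T^m)$. ∎

**Proof of Theorem 6.3:** Write $\ell_i(y)=L_i^A(\Sigma_i^{1/2}y)$, so that $|\ell_i|\le1$. The $L^1$ distance between the densities of $N(y,I_m)$ and $N(y',I_m)$ is at most $\|y-y'\|$. Hence $y\mapsto\delta_i(\Sigma_i^{1/2}y)$ is 1-Lipschitz into the $\ell_1$ norm. By Assumption 4.1 and $\Sigma_i\preceq I_m$, the function $\ell_i$ is then $(1+\Lambda)$-Lipschitz.

Let $k_T(y)=T^mk(Ty)$. Convolving $k_T^*$ with the standard normal density gives $k_T$, so $\mathbb E\hat L_i^A=(k_T*\ell_i)(\Sigma_i^{-1/2}p_i)$. Therefore

$$\bigl|\mathbb E\hat L_i^A-L_i^A(p_i)\bigr|\le B_T\equiv\frac{1+\Lambda}T\int\|y\|\,|k(y)|\,dy,\qquad|\hat L_i^A|\le\|k_T^*\|_1.$$

The same bounds hold for $\hat U_i^A$.

*Part 1.* The variables $w_i(\hat d_i)-\hat L_i^A$ are independent and bounded by $1+\|k_T^*\|_1$ in absolute value. Their means are at least $-B_T$, because $\mathbb Ew_i(\hat d_i)=\delta_i(p_i)'w_i\ge L_i^A(p_i)$. By Hoeffding's inequality, $\bar W$ falls below the lower endpoint with probability at most $\alpha/2$. The upper endpoint is symmetric.

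*Part 2.* Each expected absolute error is at most $\|k_T^*\|_1/\sqrt M+B_T+e_M$. Lemma A.1, with $r_1=0$ and $r_2=1$, gives $\|k_T^*\|_1\le c(\log M)^{3m/2}M^{1/4}$. For $\alpha\ge1/M$, all three terms are therefore $O((\log M)^{-1/2})$.

*Part 3.* Let $w_i^0$ and $w_i^1$ attain $L_i^A(p_i)$ and $U_i^A(p_i)$. Let $\bar W^t$ be the target when $w_i=(1-t)w_i^0+tw_i^1$, so that $\bar W^t=(1-t)\bar W^0+t\bar W^1$. By validity, $H=\int_0^11\{\bar W^t\in C\}\,dt$ has mean at least $1-\alpha$. Writing $D=\bar W^1-\bar W^0$, we have

$$|C|\ge H|D|\ge H\,\mathbb ED-|D-\mathbb ED|.$$

Here $\mathbb ED=\bar U^A-\bar L^A$, and $D$ is an average of $M$ independent variables in $[-2,2]$. Taking expectations completes the proof. ∎

**Proof of Theorem 6.4:** In terms of $y=p/\sigma$, the lower bound for the average policy is

$$\ell(y)=\tfrac12\bigl[(2\Phi(y)-1)\bar p-\rho\,|2\Phi(y)-1|\bigr]=-\frac{\rho|y|}{\sqrt{2\pi}}+O(y^2).$$

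The remainder is uniform over $\mathbb R$ because $\ell$ is bounded.

Choose a real, even Schwartz function $\psi$ with $\int|\psi|=2$ whose Fourier transform is nonnegative and supported in $\{1\le|\omega|\le2\}$. Then $\int\psi=0$, so $\psi^+$ and $\psi^-$ are probability densities. The identity $|y|=\pi^{-1}\int(1-\cos\omega y)\omega^{-2}d\omega$ gives

$$\int|y|\psi(y)\,dy=-\frac1\pi\int\frac{\mathcal F\psi(\omega)}{\omega^2}\,d\omega<0.$$

Now take $T=2\sqrt{\log M}$. Let $G_\pm$ have densities $T\psi^\pm(Ty)$, and put $\ell_\pm=\int\ell\,dG_\pm$. The two displays above show that $\ell_+-\ell_-\ge3c'/T$ for some $c'>0$ and all large $M$.

Let $Q_\pm$ be the joint law of parameters and data when the $p_i/\sigma$ are drawn independently from $G_\pm$ and each $w_i$ attains $L_i^A(p_i)$. The two marginal densities of $\hat p_i/\sigma$ differ by a function with Fourier transform $\mathcal F\psi(\omega/T)e^{-\omega^2/2}$. By Lemma A.1, this function has $L^1$ norm $O(T^3M^{-2})$. The total variation distance between the two laws of the full data is at most $M$ times this, and so tends to zero.

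Under $Q_-$, we have $\bar W=\ell_-+O_P(M^{-1/2})$. Validity then gives

$$Q_-(\hat L_M\le\ell_-+c'/T)\ge1-\alpha-o(1).$$

The event depends only on the data and any independent randomization, so the same bound holds under $Q_+$. Under $Q_+$, we have $\bar L^A=\ell_++O_P(M^{-1/2})$. It follows that

$$Q_+(\hat L_M\le\bar L^A-c'/T)\ge1-\alpha-o(1).$$

The supremum over $(p_1,\dots,p_M)$ is at least this average, which proves the claim with $c=c'/2$. ∎
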